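# Regularization Learns Convex Lipschitz Problems Exactly When Online Learning Does

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical risk minimization can fail in stochastic convex optimization, and the standard repair is to add a regularizer. We determine when this repair is possible. For every bounded convex domain in every normed space, some regularized empirical risk minimizer learns all convex Lipschitz losses *if and only if* these losses are *online* learnable. The lower bound allows an arbitrary regularizer, convex or not, and holds for its entire regularization path, so no method of tuning the regularization parameter escapes it. It follows that regularization is not universal. On the convex hull of a VC class with infinite Littlestone dimension, every regularizer has constant excess risk at every sample size, although bagging learns properly at rate $O(1/\sqrt n)$. We also give an $N$-dimensional problem on which convex regularizers need $(\log N)^{\Omega(1)}$ samples and bagging needs $O(1)$.

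## 1 Introduction

Adding a penalty to the training loss is the most common way to control overfitting. Stochastic convex optimization is a natural setting in which to ask how far this principle goes, because uniform convergence can fail there even when learning is possible.

Let $W$ be a nonempty bounded convex subset of a real normed space. A *loss* is a convex $1$-Lipschitz function $\ell:W\to\mathbb R$. The learner observes $S=(\ell_1,\dots,\ell_n)\sim P^n$, where $P$ is an unknown distribution over losses. It seeks a point $w\in W$ with small *excess risk*
$$\mathrm{Ex}_P(w)=F_P(w)-\inf_{u\in W}F_P(u),\qquad F_P(w)=\mathbb E_{\ell\sim P}\,\ell(w).$$
We take $P$ to be finitely supported. This only strengthens the lower bounds, and the upper bounds extend to general $P$ under the usual measurability assumptions. With $F_S=\frac1n\sum_i\ell_i$, regularized empirical risk minimization (ERM) returns
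$$w_S\in\operatorname*{arg\,min}_{w\in W}\ F_S(w)+\lambda\psi(w), \tag{1}$$
where the regularizer $\psi$ is chosen before the data are seen.

Shalev-Shwartz, Shamir, Srebro and Sridharan (2010) showed that plain ERM fails on the unit ball of a Hilbert space, while (1) with $\psi=\|\cdot\|^2$ is optimal. In *online* convex optimization, regularization is universal: mirror descent with a suitable regularizer has nearly optimal regret for general domains and norms (Srebro, Sridharan and Tewari, 2011).

The statistical picture is incomplete. Sridharan (2012, Chapter 8) proved that mirror descent is nearly optimal when the online and statistical complexities of the geometry agree. This leaves out the geometries in which they differ. Lower bounds for online or first-order methods say nothing about (1) in those geometries, since (1) sees every loss in full and may use any $\psi$. We therefore ask:

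<p align="center"><i>Can every learnable convex Lipschitz problem be learned by regularization?<br>If not, which ones can?</i></p>

### 1.1 Main Results

Let $\epsilon_1,\epsilon_2,\dots$ be independent uniform signs. The *sequential Rademacher complexity* of $W$ is
$$V_n=\sup_{g_1,\dots,g_n}\ \mathbb E\sup_{w\in W}\frac1n\sum_{t=1}^n\epsilon_t\,g_t(w),$$
where each $g_t$ is a linear functional of norm at most $1$ that may depend on $\epsilon_1,\dots,\epsilon_{t-1}$. The optimal online regret per round lies between $V_n$ and $2V_n$ (Rakhlin, Sridharan and Tewari, 2015). The sequence $nV_n$ is subadditive, so $V_\infty=\lim_nV_n$ exists. Online learnability means that $V_\infty=0$.

To cover every way of tuning $\lambda$, we work with the whole regularization path. For $\psi:W\to\mathbb R\cup\{\infty\}$ and a tolerance $\eta\ge0$, define
$$\mathrm{Path}^\eta_\psi(S)=\big\{w\in W:\ F_S(w)\le F_S(u)+\eta\ \text{ for all }u\in W\text{ with }\psi(u)\le\psi(w)\big\}.$$
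This set contains every $\eta$-approximate solution of (1), for every $\lambda\ge0$. It also contains the minimizers of $F_S$ under every constraint $\psi\le t$. Hence it covers minimum-norm interpolation, structural risk minimization and cross-validated choices of $\lambda$.

**Theorem 1 (Lower bound).** *Suppose $V_\infty>0$. For every $n\ge1$ and $\delta\in(0,1)$ there is an $\eta>0$ with the following property. For every finite family $\Psi$ of functions $W\to\mathbb R\cup\{\infty\}$ there is a distribution $P$ such that, with probability at least $1-\delta$ over $S\sim P^n$,*
$$\mathrm{Ex}_P(w)\ge \frac{V_\infty}{17}\qquad\text{for all }\psi\in\Psi\text{ and all }w\in\mathrm{Path}^\eta_\psi(S).$$

The regularizers may depend on $n$, and they need not be convex, continuous or bounded. The converse needs only a single convex regularizer for each $n$.

**Theorem 2 (Upper bound).** *For every $n\ge1$ there is a bounded convex $\psi_n:W\to\mathbb R$ such that any rule returning an $\eta$-approximate minimizer $w_S$ of $F_S+\psi_n$ satisfies, for every $P$,*
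$$\mathbb E\,\mathrm{Ex}_P(w_S)\le 6V_n+3n\eta .$$

Thus the limiting excess risk of the best regularizer equals the limiting online regret per round, up to universal constants.

**Corollary 1 (Characterization).** *The following are equivalent.*

1. *$W$ is online learnable.*
2. *There are convex $\psi_n$ and tolerances $\eta_n>0$ such that the worst-case expected excess risk of $\eta_n$-approximate minimizers of $F_S+\psi_n$ tends to $0$.*
3. *For every $\varepsilon>0$ there are $n$ and $\psi$ such that, for all $\eta>0$ and all $P$, the set $\mathrm{Path}^\eta_\psi(S)$ contains a point of excess risk at most $\varepsilon$ with probability at least $1/2$.*

Theorem 2 gives $1\Rightarrow2$, Markov's inequality gives $2\Rightarrow3$, and Theorem 1 gives $3\Rightarrow1$.

To conclude that regularization is not universal, we need a learner for problems with $V_\infty>0$. We use bagging (Breiman, 1996), in the binomial form of Hanneke and Shaeiri (2026).

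> **Algorithm 1: Bagged ERM**
>
> **Input:** A sample $S$, and a rule $\mathsf{ERM}$ that maps each multiset of losses to an $\eta$-approximate minimizer of their average. The empty multiset is mapped to any point of $W$.
>
> **Output:** $\bar w_S=2^{-n}\sum_{B\subseteq[n]}\mathsf{ERM}\big((\ell_i)_{i\in B}\big)$.

Let $\mathfrak R_n$ be the ordinary Rademacher complexity, defined like $V_n$ but with functionals that do not depend on the signs. Appendix B adapts the leave-one-out analyses of Montasser (2026) and Hanneke and Shaeiri (2026) to show that
$$\mathbb E\,\mathrm{Ex}_P(\bar w_S)\le2\mathfrak R_{n+1}+\eta. \tag{2}$$

**Corollary 2 (Regularization is not universal).** *Let $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ have VC dimension $d<\infty$, and let $W=\mathrm{conv}(\mathcal H)$ with the supremum norm. Algorithm 1 outputs a point of $W$ with expected excess risk $O(\sqrt{d/n})+\eta$. Regularization learns on $W$ if and only if $\mathcal H$ has finite Littlestone dimension. When that dimension is infinite, Theorem 1 holds with $V_\infty=1$.*

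Thresholds on the line and halfspaces are examples in which regularization fails.

Theorem 1 rests on a Ramsey argument and needs a very large dimension. For a fixed convex regularizer, failure already occurs in dimension $\exp(\mathrm{poly}(n))$. Let $\Delta_N$ be the probability simplex with the Kolmogorov norm $\|w\|=\max_i|w_1+\dots+w_i|$.

**Theorem 3 (Finite dimension).** *There is a universal constant $C$ such that the following holds whenever $\log N\ge Cn^3\log(2n)$. For every lower semicontinuous convex $\psi:\Delta_N\to\mathbb R\cup\{\infty\}$ with $\psi\not\equiv\infty$, there is a $P$ such that, with probability at least $0.99$, every minimizer of $F_S+\psi$ has excess risk at least $1/50$.*

Passing to distribution functions identifies $\Delta_N$ with the convex hull of $N$ thresholds. Bagging therefore reaches excess risk $1/100$ with $O(1)$ samples. Convex regularization needs $\Omega\big((\log N/\log\log N)^{1/3}\big)$ samples. By Theorem 2, $O(\log N)$ samples suffice for it, since $V_n\le\sqrt{2\log N/n}$.

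## 2 Discussion, Implications, and Related Work

**Lower Bounds for ERM.** The failure of ERM found by Shalev-Shwartz et al. (2010) was sharpened by Feldman (2016) and by Burla and Livni (2026). Carmon, Livni and Yehudayoff (2024) proved corresponding upper bounds. In the Euclidean examples of this literature, a ridge penalty restores the optimal rate. We borrow their device of reserving one overfitting direction for each possible sample. The new difficulty is to make an unknown regularizer accept that direction.

**Banach Spaces.** For the unit ball of a Banach space, $V_\infty=0$ exactly when the space is superreflexive (James, 1972; Pisier, 1975). Corollary 1 therefore characterizes superreflexivity by the success of regularization. James (1978) constructed a nonreflexive space of type $2$. On the unit ball of its dual, $\mathfrak R_n=O(1/\sqrt n)$ and every regularizer fails.

**Proper Learning.** Classical regularization is known to fail in multiclass learning (Daniely and Shalev-Shwartz, 2014; Asilis et al., 2024) and in robust learning (Montasser, Hanneke and Srebro, 2019). In those examples no proper learner succeeds. In Corollary 2 a proper learner does succeed, and the obstruction lies in trading training loss against a fixed preference order.

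**Implicit Bias.** Dauber, Feder, Koren and Livni (2020) used Pareto efficiency between training loss and a regularizer to argue that implicit regularization does not explain the output of stochastic gradient descent. Our definition of the path follows the same idea. Their result concerns a particular algorithm in a geometry where regularization works. Theorem 1 shows that in other geometries no successful algorithm stays on the path of a fixed regularizer.

**Online Learnability as a Barrier.** Ramsey arguments on thresholds show that private learning implies online learning (Alon, Livni, Malliaris and Moran, 2019). They also limit PAC-Bayes bounds (Livni and Moran, 2020). We follow this strategy, applying Ramsey theory to the order that a regularizer induces on tuples of thresholds.

**Bagging.** Soloff, Barber and Willett (2024) proved stability bounds for bagging in Hilbert and Banach spaces. The step we take from Montasser (2026) and Hanneke and Shaeiri (2026) is to fix a witness for each example using the *averaged* predictor, so that the witness does not depend on the subsample.

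**Scope.** Theorem 1 does not cover regularizers constructed from the sample, and it could not, since one may penalize the distance to $\bar w_S$. Its tolerance $\eta$ is exponentially small in $n\log n$. Some restriction on $\eta$ is necessary, because for large $\eta$ the path is all of $W$. We do not determine the exact finite-sample rate between $V_\infty/17$ and $6V_n$, or the best exponent in Theorem 3.

## 3 Technical Overview

### 3.1 Lower Bound

**One Step for Each Sample.** If $V_\infty>0$, then $W$ contains arbitrarily long approximate threshold families. We read a point $w$ through a sequence of functionals and require the readings to rise by a constant over $K$ steps. Each step is named by a possible sample, and an example $z$ penalizes the largest step whose name omits $z$. Spreading the rise evenly gives small risk. Putting it all in the step named by the actual sample gives slightly smaller training loss, and large risk.

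**Every Regularizer Is Locally Lexicographic.** The gain from overfitting is tiny, so a regularizer could easily outweigh it. However, Ramsey theory gives a subfamily of functionals on which the cost of producing a given pattern of readings is ordered lexicographically in *where* the pattern is produced. Moving one particular reading in its preferred direction pays for any relocation of all the others.

**Two Copies.** We use two copies of the construction, and let the loss depend only on averages of many readings. The reading that the regularizer cares about most lies in one copy, and moving it barely changes the loss. The other copy is then free to overfit. Hence every point on the path already overfits in one of the copies.

### 3.2 Upper Bound and Finite Dimension

For Theorem 2, the regularizer at $w$ measures how far a martingale started at $w$ can travel when each step costs $V_n$. This gives enough convexity for stability. For Theorem 3, a potential argument finds an interval inside which localizing mass costs the regularizer almost nothing. Convexity then lets us encode the sample in the solution.

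## 4 Proof of Theorem 1: Lower Bound for the Regularization Path

Put $D=\sup_{w\in W}\|w\|$. We need two tools. The first is a real-valued version of the passage from trees to thresholds (Hodges, 1997; Jung, Kim and Tewari, 2020). Appendix A proves it in the form used here.

**Lemma 1 (Thresholds).** *Let $0<\theta<V_\infty$. For every $N$ and $\rho>0$ there are $v_1,\dots,v_N\in W$, functionals $g_1,\dots,g_N$ of norm at most $1$, and reals $a,b$ with $b-a\ge\theta$, such that*
$$|g_t(v_i)-a|\le\rho\quad(t<i),\qquad |g_t(v_i)-b|\le\rho\quad(t\ge i).$$

The second is the canonical ordering theorem, which goes back to Leeb (see Reiher, Rödl, Sales, Sames and Schacht, 2022).

**Lemma 2 (Canonical orderings).** *For all $k\le h$ there is an $N$ with the following property. For every linear order $\prec$ on the increasing $k$-tuples from $[N]$, there are a set $H\subseteq[N]$ of size $h$, a permutation $\sigma$ of $[k]$, and signs $s_1,\dots,s_k$ such that, on tuples from $H$, the order $\prec$ is the lexicographic order of $(s_1x_{\sigma(1)},\dots,s_kx_{\sigma(k)})$.*

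We call $j=\sigma(1)$ the *leading position* of the order. The only property we use is that, for tuples from $H$,
$$s_1x'_j<s_1x_j\quad\Longrightarrow\quad x'\prec x. \tag{3}$$
The conclusion of Lemma 2 passes to subsets of $H$. By repeated application, a large enough $N$ therefore gives one set $H$ that works for any prescribed finite number of orders.

### 4.1 Construction

**Parameters.** Fix $\theta$ with $\frac{16}{17}V_\infty<\theta<V_\infty$. For integers $m>n$ and $r\ge1$, put
$$K=\binom mn,\qquad \rho=\frac Dr,\qquad Q=2r+1,\qquad\eta=\rho .$$
Choose $m\ge n^2/\delta$ large, and then $r$ large, so that
$$\Big(1-\frac nm\Big)\frac\theta2-\frac{4D}K-50nK\rho\ \ge\ \frac{8V_\infty}{17}. \tag{4}$$
List the $n$-element subsets of $[m]$ as $A_1,\dots,A_K$.

**Blocks.** A *copy* is a row of positions, divided from left to right into consecutive blocks
$$L_1,\dots,L_r,\quad M_0,M_1,\dots,M_K,\quad R_r,\dots,R_1 .$$
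Each $M_c$ has $r$ positions. The other sizes are defined from the inside out: $|L_l|=|R_l|$ equals $Q^2$ times the number of positions strictly between $L_l$ and $R_l$. Place two copies side by side, and number all their positions $1,\dots,k$.

**Functions on $\mathbb R^k$.** Fix a copy $e\in\{1,2\}$ and a vector $y\in\mathbb R^k$. Within that copy, let $Y_c$ be the average of $y$ over $M_c$. Let $Y_L$ be the unweighted mean of the $r$ averages of $y$ over $L_1,\dots,L_r$, and define $Y_R$ likewise. For $z\in[m]$, set
$$\phi^e(y)=\Big(\frac\theta2+\max\{Y_L,Y_0\}-\min\{Y_R,Y_K\}\Big)_+,\qquad h^e_z(y)=\max_{c\in[K]:\,z\notin A_c}|Y_c-Y_{c-1}| .$$
Both functions are nonnegative, convex and $2$-Lipschitz in the supremum norm. Hence
$$f_z=\phi^1+h^1_z+\phi^2+h^2_z$$
is nonnegative, convex and $8$-Lipschitz.

**Orders Induced by a Regularizer.** A *pattern* is a vector in $\{-D,-D+\rho,\dots,D\}^k$, so there are $Q^k$ patterns. Choose $N$ large enough for Lemma 2 to handle $|\Psi|Q^k$ orders with $h=(k+1)(k+2)$. Take the points $v_i$ and functionals $g_i$ given by Lemma 1 for this $N$ and $\rho$.

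For an increasing $k$-tuple $x$ from $[N]$, write
$$g_x(w)=\big(g_{x_1}(w),\dots,g_{x_k}(w)\big)\in[-D,D]^k .$$
The *pattern of $w$ at $x$* is $g_x(w)$ with each coordinate rounded down to a multiple of $\rho$. For $\psi\in\Psi$ and a pattern $y$, consider the sets
$$U_{\psi,y}(x)=\{t\in\mathbb R\cup\{\infty\}:\ \text{some }w\in W\text{ with }\psi(w)\le t\text{ has pattern }y\text{ at }x\}.$$
They are upward closed, so any two of them are comparable by inclusion. We may therefore fix a linear order $\prec_{\psi,y}$ on tuples such that $x'\prec_{\psi,y}x$ implies $U_{\psi,y}(x')\supseteq U_{\psi,y}(x)$. In other words:
$$\begin{gathered}\text{if }x'\prec_{\psi,y}x\text{ and }w\text{ has pattern }y\text{ at }x,\\ \text{then some }w'\text{ with }\psi(w')\le\psi(w)\text{ has pattern }y\text{ at }x'.\end{gathered} \tag{5}$$

Choose $H$ on which all these orders are canonical. Discard the indices outside $H$, and renumber the remaining ones in increasing order as $1,\dots,(k+1)(k+2)$.

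**The Distribution.** Define the tuple $x^\circ$ by $x^\circ_p=p(k+2)$ for $p\in[k]$, and put
$$\ell_z(w)=\tfrac18f_z\big(g_{x^\circ}(w)\big).$$
This is a convex $1$-Lipschitz function on $W$. Let $P$ be the law of $\ell_z$ for $z$ uniform in $[m]$.

### 4.2 A Point with Small Risk

**Lemma 3.** *There is a $w^\star\in W$ with $8F_P(w^\star)\le4D/K+8\rho$.*

*Proof.* Consider the first position $p$ of each of the blocks $M_1,\dots,M_K$, in each copy. Let $w^\star$ be the average of the $2K$ corresponding points $v_{x^\circ_p}$. By Lemma 1, $g_{x^\circ}(w^\star)$ is within $\rho$ of a staircase vector. This vector rises by $(b-a)/(2K)$ at each of these positions and is constant in between.

In each copy, the staircase has $Y_L=Y_0$, $Y_R=Y_K$ and $Y_K-Y_0=(b-a)/2\ge\theta/2$. So it has $\phi^e=0$ and $h_z^e\le(b-a)/(2K)$. The claim follows because $b-a\le2D+2\rho\le4D$ and $f_z$ is $8$-Lipschitz. ∎

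### 4.3 Rearranging a Pattern

We next show that the entries of any pattern can be relocated, without changing their order, so that one copy makes its entire rise in a prescribed step.

**Lemma 4.** *Let $y$ be a pattern, $e$ a copy, and $c^\star\in[K]$. There are a set $G$ of positions of copy $e$ and a strictly increasing map $\pi$ from $G$ into the positions of copy $e$ with the following property. Every pattern $y'$ with $y'_p=y_{\pi(p)}$ for all $p\in G$ satisfies*
$$\phi^e(y')\le\phi^e(y)+6\rho,\qquad h^e_z(y')=0\quad\text{for all }z\in A_{c^\star}.$$

*Proof.* Choose the block $L_l$ on which the average $u$ of $y$ is smallest. Then $u\le Y_L$. Let $\beta$ be the fraction of positions $p\in L_l$ with $y_p\le u+\rho$. We have $u\ge-D\beta+(1-\beta)(u+\rho)$, and so
$$\beta\ge\frac{\rho}{2D+\rho}=\frac1Q .$$
A pattern takes at most $Q$ values. Hence at least $|L_l|/Q^2$ positions of $L_l$ carry one common value $u'\le u+\rho$.

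By the choice of block sizes, we can map all positions of $L_{l+1},\dots,L_r,M_0,\dots,M_{c^\star-1}$ increasingly into these positions. Let $\pi$ be this map there, and the identity on $L_1,\dots,L_{l-1}$.

On the right, choose the block $R_{l'}$ with the largest average $v$, so that $v\ge Y_R$. In the same way, map $M_{c^\star},\dots,M_K,R_r,\dots,R_{l'+1}$ increasingly into positions of $R_{l'}$ that carry one common value $v'\ge v-\rho$. Let $\pi$ be the identity on $R_{l'-1},\dots,R_1$. The domain $G$ consists of all positions of the copy outside $L_l\cup R_{l'}$, and $\pi$ is strictly increasing on it.

Let $y'$ be as in the statement, and mark its averages with primes. Then $Y'_c=u'$ for $c<c^\star$ and $Y'_c=v'$ for $c\ge c^\star$. Only step $c^\star$ can be nonzero, so $h_z^e(y')=0$ for $z\in A_{c^\star}$.

Now compare the left blocks of $y'$ and $y$. The averages before $L_l$ are unchanged. The average on $L_l$ grows by at most $2D$. Each later average grows by at most $\rho$, by the minimality of $u$. Thus
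$$Y'_L\le Y_L+2D/r+\rho=Y_L+3\rho,\qquad Y'_0=u'\le Y_L+\rho .$$
Symmetrically, $\min\{Y'_R,Y'_K\}\ge Y_R-3\rho$. These inequalities give the bound on $\phi^e$. ∎

### 4.4 Points on the Path Overfit

Suppose the sample is generated by distinct indices $z_1,\dots,z_n$, and let $A_{c^\star}=\{z_1,\dots,z_n\}$. Write $f_S$ and $h_S^e$ for the averages of $f_z$ and $h_z^e$ over $z\in A_{c^\star}$.

**Lemma 5.** *Let $\psi\in\Psi$ and $w\in\mathrm{Path}^\eta_\psi(S)$, and let $y$ be the pattern of $w$ at $x^\circ$. Then $h_S^e(y)\le34\rho$ for at least one copy $e$.*

*Proof.* Let $j$ be the leading position of $\prec_{\psi,y}$, with sign $s_1$. Let $e$ be the copy that does *not* contain $j$, and take $G$ and $\pi$ from Lemma 4. We build a tuple $x'$ by prescribing
$$x'_{\pi(p)}=x^\circ_p\ \ (p\in G),\qquad x'_j=x^\circ_j-s_1,\qquad x'_p=x^\circ_p\ \ (p\ne j\text{ in the copy containing }j).$$
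The prescribed values increase with their positions. There are at least $k$ unused indices between any two consecutive values, before the first, and after the last. So the prescription extends to an increasing $k$-tuple $x'$ from $H$.

By (3), $x'\prec_{\psi,y}x^\circ$. By (5), some $w'$ with $\psi(w')\le\psi(w)$ has pattern $y$ at $x'$. Let $y'$ be the pattern of $w'$ at $x^\circ$.

For $p\in G$ we have $x^\circ_p=x'_{\pi(p)}$, and hence $y'_p=y_{\pi(p)}$. So Lemma 4 applies to $y'$ in copy $e$.

In the other copy, $y'$ and $y$ differ at most at position $j$. Every block has at least $r$ positions, so a single block average changes, by at most $2D/r=2\rho$. The two terms of $f_z$ belonging to that copy therefore grow by at most $4\rho$ in total. Combining the two copies gives
$$f_S(y')\le f_S(y)-h^e_S(y)+10\rho .$$
Rounding changes $f_S$ by at most $8\rho$ at each of $w$ and $w'$, so
$$8F_S(w')\le8F_S(w)-h_S^e(y)+26\rho .$$
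Finally, $w$ is on the path and $\psi(w')\le\psi(w)$, so $F_S(w)\le F_S(w')+\rho$. The claim follows. ∎

### 4.5 Putting the Pieces Together

*Proof of Theorem 1.* The indices $z_1,\dots,z_n$ are distinct with probability at least $1-n^2/m\ge1-\delta$. On this event, fix $\psi\in\Psi$ and $w\in\mathrm{Path}^\eta_\psi(S)$. Take $y$ and $e$ from Lemma 5.

For each $c\ne c^\star$, some $z\in A_{c^\star}$ lies outside $A_c$. Hence, in copy $e$,
$$|Y_c-Y_{c-1}|\le h_z^e(y)\le n\,h_S^e(y)\le34n\rho .$$
Summing the steps gives $Y_K-Y_0\le|Y_{c^\star}-Y_{c^\star-1}|+34nK\rho$. For every $z\notin A_{c^\star}$ it follows that
$$f_z(y)\ge\phi^e(y)+h^e_z(y)\ge\frac\theta2-(Y_K-Y_0)+|Y_{c^\star}-Y_{c^\star-1}|\ge\frac\theta2-34nK\rho .$$
After accounting for rounding, $8\ell_z(w)\ge\theta/2-42nK\rho$ for these $z$. The remaining losses are nonnegative, so
$$8F_P(w)\ge\Big(1-\frac nm\Big)\frac\theta2-42nK\rho .$$
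Subtracting the bound of Lemma 3 and applying (4) gives $\mathrm{Ex}_P(w)\ge V_\infty/17$. The tolerance $\eta=\rho$ was chosen without reference to $\Psi$. ∎

## 5 Proof of Theorem 2: Upper Bound for a Convex Regularizer

Building convex functions from martingale inequalities is the method of Pisier (1975), used for mirror descent by Srebro et al. (2011). We apply it at the single scale $V_n$, which avoids any assumption on how $V_n$ decays.

### 5.1 Construction

A *dyadic martingale* in $W$ is a sequence $w_t=w_t(\epsilon_1,\dots,\epsilon_t)\in W$ in which $w_{t-1}$ is the average of the two possible values of $w_t$.

**Lemma 6.** *We have $nV_n=\sup\mathbb E\sum_{t=1}^n\|w_t-w_{t-1}\|$, where the supremum is over dyadic martingales in $W$.*

*Proof.* Replace the inner supremum in the definition of $V_n$ by a supremum over maps $\epsilon\mapsto w_n(\epsilon)\in W$. Put $w_t=\mathbb E[w_n\mid\epsilon_1,\dots,\epsilon_t]$, which lies in $W$ by convexity. Then $w_t-w_{t-1}=\epsilon_td_t$ for some $d_t$ that depends only on $\epsilon_1,\dots,\epsilon_{t-1}$. Moreover, $\mathbb E\,\epsilon_tg_t(w_n)=\mathbb E\,g_t(d_t)$. Optimizing $g_t$ gives $\mathbb E\|d_t\|$. ∎

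**Lemma 7.** *There is a convex $\psi_n:W\to[-2V_n,0]$ such that, for all $u,v\in W$,*
$$\psi_n\Big(\frac{u+v}2\Big)\le\frac{\psi_n(u)+\psi_n(v)}2-\frac{\|u-v\|-2V_n}{n}.$$

*Proof.* Define
$$B(w)=\sup\ \mathbb E\sum_{t=1}^\tau\big(\|w_t-w_{t-1}\|-V_n\big),$$
where the supremum is over dyadic martingales in $W$ with $w_0=w$ and bounded stopping times $\tau$. Taking $\tau=0$ shows that $B\ge0$. Applying Lemma 6 to the stopped martingale, conditionally on each consecutive run of $n$ steps, gives
$$\mathbb E\sum_{t=1}^\tau\|w_t-w_{t-1}\|\le nV_n\sum_{i\ge0}\Pr(\tau>in)\le nV_n+V_n\,\mathbb E\tau .$$
Hence $B\le nV_n$. Starting at $(u+v)/2$ and stepping to $u$ or $v$ shows that
$$B\Big(\frac{u+v}2\Big)\ge\frac{B(u)+B(v)}2+\frac{\|u-v\|}2-V_n. \tag{6}$$

Let $\hat B(w)$ be the supremum of $\sum_i\alpha_iB(u_i)$ over finite convex combinations $w=\sum_i\alpha_iu_i$. It is concave and takes values in $[0,nV_n]$. It also satisfies (6). To see this, write $u=\sum_i\alpha_iu_i$ and $v=\sum_j\beta_jv_j$, average (6) over the pairs $(u_i,v_j)$ with weights $\alpha_i\beta_j$, and use the triangle inequality. Now set $\psi_n=-2\hat B/n$. ∎

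### 5.2 Putting the Pieces Together

*Proof of Theorem 2.* Write $G_S=F_S+\psi_n$. Let $S$ and $S'$ differ in one loss, and put $w=w_S$ and $w'=w_{S'}$. Comparing $w$ with the midpoint $(w+w')/2$ and using Lemma 7,
$$\tfrac2n\big(\|w-w'\|-2V_n\big)\le G_S(w')-G_S(w)+2\eta .$$
Add the same inequality with $S$ and $S'$ exchanged. Since $G_S-G_{S'}$ is $(2/n)$-Lipschitz, we obtain
$$\|w-w'\|\le4V_n+2n\eta .$$

We finish with the stability argument of Bousquet and Elisseeff (2002). Let $S^{(i)}$ be $S$ with $\ell_i$ replaced by an independent copy. Then
$$\mathbb E\big[F_P(w_S)-F_S(w_S)\big]=\frac1n\sum_i\mathbb E\big[\ell_i(w_{S^{(i)}})-\ell_i(w_S)\big]\le4V_n+2n\eta .$$
Also $F_S(w_S)\le F_S(u)+2V_n+\eta$ for every $u\in W$. Taking expectations and adding the two bounds proves the theorem. ∎

## 6 Proof of Theorem 3: Lower Bound in Finite Dimension

For an interval $I\subseteq[N]$, the mass $w(I)$ is a $2$-Lipschitz function of $w$. We construct $5$-Lipschitz losses that force excess risk at least $1/10$. Applying this to $5\psi$ and dividing the losses by $5$ proves the theorem.

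### 6.1 Construction

Put $m=100n^2$, $K=\binom mn$, $T=10^4n^2$ and $\xi=1/T$. For large enough $C$ we have $N\ge(K+m)^T$. So there is a tree of intervals of depth $T$ in which each internal interval is partitioned into $K+m$ nonempty children. Define
$$\Phi(I)=\min_{w\in\Delta_N}\ \psi(w)+1-w(I)\ \in\ [\min\psi,\ \min\psi+1].$$
Some internal interval $I$ has $\Phi(J)\le\Phi(I)+\xi$ for all of its children $J$. Otherwise $\Phi$ would grow by more than $1$ along some branch. Fix this $I$.

Suppose that for some child $J$, every minimizer defining $\Phi(J)$ has $w(J)<1/2$. Then the deterministic loss $1-w(J)$ proves the claim. So assume that each child $J$ has a minimizer $u_J$ with $u_J(J)\ge1/2$.

The function $\chi(w)=\psi(w)+1-w(I)-\Phi(I)$ is convex and nonnegative. It satisfies
$$\chi(u_J)+u_J(I\setminus J)=\Phi(J)-\Phi(I)\le\xi. \tag{7}$$

Name the children $J_z$ for $z\in[m]$, and $J_A$ for the $n$-element sets $A\subseteq[m]$. Put
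$$u_A=\frac12u_{J_A}+\frac1{2n}\sum_{z\in A}u_{J_z},\qquad C_z=\mathrm{conv}\{u_A:z\in A\},$$
$$\ell_z(w)=1-w(I)+\max_{A\not\ni z}w(J_A)+\tfrac1{10}\,\mathrm{dist}(w,C_z).$$
Let $z$ be uniform in $[m]$. A point with mass $1/K$ on each $J_A$ has risk at most $1/K+1/10\le0.11$.

### 6.2 Putting the Pieces Together

With probability at least $0.99$, the sampled indices are distinct and form a set $A^\star$. By (7) and the convexity of $\chi$, the objective $F_S+\psi$ is at most $\Phi(I)+2\xi$ at $u_{A^\star}$. So for any minimizer $w$, the distances $d_z=\mathrm{dist}(w,C_z)$ satisfy
$$\frac1n\sum_{z\in A^\star}d_z\le20\xi .$$
In particular, some convex combination $v=\sum_A\alpha_Au_A$ is within $20\xi$ of $w$.

Let $b_z=u_{J_z}(J_z)/(2n)\ge1/(4n)$. By (7),
$$b_z\mathbf 1\{z\in A\}\le u_A(J_z)\le b_z\mathbf 1\{z\in A\}+\xi .$$
Every point of $C_z$ thus has mass at least $b_z$ on $J_z$. Consequently,
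$$b_z-2(d_z+20\xi)\le v(J_z)\le b_z\sum_{A\ni z}\alpha_A+\xi ,$$
which gives $\sum_{A\not\ni z}\alpha_A\le4n(2d_z+41\xi)$.

Every $A\ne A^\star$ omits some $z\in A^\star$. Summing over these $z$ yields $1-\alpha_{A^\star}\le324n^2\xi=0.0324$. Therefore
$$w(J_{A^\star})\ge\alpha_{A^\star}/4-40\xi\ge0.23 .$$
For $z\notin A^\star$ we have $\ell_z(w)\ge w(J_{A^\star})$, and all losses are nonnegative. The risk of $w$ is thus at least $0.99\cdot0.23>0.22$, and its excess risk exceeds $1/10$. ∎

## AI Disclosure

This paper, including its proofs, was written by an AI model.

## Appendix A Auxiliary Lemma for the Lower Bound

*Proof of Lemma 1.* Fix $\gamma$ with $\theta<\gamma<V_\infty$. We may assume $\rho\le\gamma-\theta$ and $N\ge2$.

A *$\gamma$-tree in $A\subseteq W$* is a complete binary tree whose leaves are labeled by points of $A$. Each internal node is labeled by a pair $(g,s)$ with $\|g\|\le1$. The leaves below its left child satisfy $g\le s-\gamma$, and those below its right child satisfy $g\ge s+\gamma$. Let $\mathrm{rk}(A)$ be the supremum of the depths of such trees, with $\mathrm{rk}(\emptyset)=-1$.

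**Deep Trees Exist.** We use the experts argument of Ben-David, Pál and Shalev-Shwartz (2009) and Rakhlin et al. (2015). Suppose that $\mathrm{rk}(W)=d<\infty$, and fix $\zeta>0$. For nonempty $A$ and a functional $g$ of norm at most $1$, put
$$c(A,g)=\sup\{s:\ \mathrm{rk}(A\cap\{g\ge s\})=\mathrm{rk}(A)\}-\gamma .$$
With $c=c(A,g)$, both of the sets
$$A\cap\{g\ge c+\gamma+\zeta\},\qquad A\cap\{g\le c-\gamma-\zeta\} \tag{8}$$
have smaller rank than $A$. For the first, this is the definition of $c$. If the second had full rank, we could join one of its trees to a tree in $A\cap\{g\ge c+\gamma-\zeta\}$ under the root $(g,c-\zeta)$. This would give a tree in $A$ of depth $\mathrm{rk}(A)+1$.

Fix $g_1,\dots,g_n$ as in the definition of $V_n$. An *expert* is a choice of at most $d$ rounds, together with one of the two sides in (8) for each chosen round. It starts with $A=W$ and predicts $c_t=c(A,g_t)$ in round $t$, or $0$ if $A$ is empty. After each chosen round, it replaces $A$ by the chosen side. There are at most $(2n+1)^d$ experts. Each prediction depends only on the earlier signs and satisfies $|c_t|\le D+\gamma$.

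Given $w\in W$ and the signs, update exactly when $|g_t(w)-c_t|\ge\gamma+\zeta$, keeping the side that contains $w$. Each update lowers the rank, so there are at most $d$ updates and they specify an expert. Hence
$$\sup_{w\in W}\sum_t\epsilon_tg_t(w)\le\max_{\text{experts}}\sum_t\epsilon_tc_t+n(\gamma+\zeta)+d(2D+\gamma).$$
By Azuma's inequality, the expected maximum is at most $(D+\gamma)\sqrt{2nd\log(2n+1)}$. Thus $V_\infty\le\gamma+\zeta$ for every $\zeta>0$, a contradiction. So $W$ contains $\gamma$-trees of every depth.

**From Trees to Thresholds.** A subtree of depth $0$ is a leaf. A subtree of depth $d$ is a node together with a subtree of depth $d-1$ in each of its two branches. We use the following standard fact (Hodges, 1997; Alon et al., 2019). For all $q$ and $d$, every $q$-coloring of the internal nodes of a sufficiently deep complete binary tree has a monochromatic subtree of depth $d$.

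Take a very deep $\gamma$-tree and any leaf $v_1$. Color each node $(g,s)$ by the multiple of $\rho$ nearest to $g(v_1)$. Pass to a deep monochromatic subtree, with color $b_1$ and root $(g_1,s)$. In one branch of this root, every leaf $v$ has $|g_1(v)-b_1|\ge\gamma$: it is the right branch if $b_1\le s$, and the left branch otherwise.

Repeating inside that branch produces arbitrarily long sequences with
$$|g_t(v_i)-b_i|\le\rho\quad(t\ge i),\qquad|g_t(v_i)-b_t|\ge\gamma\quad(t<i).$$
By the pigeonhole principle, we may assume that all $b_i$ equal one number $b$. By Ramsey's theorem for pairs, there is a subsequence of length $N$ on which every $g_t(v_i)$ with $t<i$ is within $\rho$ of one number $a$. Then $|b-a|\ge\gamma-\rho\ge\theta$. If $b<a$, negate all the functionals. ∎

## Appendix B Auxiliary Lemma for the Separation

**Lemma 8.** *Algorithm 1 satisfies (2).*

*Proof.* Fix losses $\ell_1,\dots,\ell_{n+1}$. Let $w_\epsilon=\mathsf{ERM}\big((\ell_i)_{i:\epsilon_i=-1}\big)$ and $w_i^\pm=\mathbb E[w_\epsilon\mid\epsilon_i=\pm1]$. The point $w_i^+$ is the output of Algorithm 1 when $\ell_i$ is left out.

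Choose a functional $g_i$ of norm at most $1$ with $g_i(w_i^+-w_i^-)=\|w_i^+-w_i^-\|$. It does not depend on $\epsilon$. By the Lipschitz property and Jensen's inequality,
$$\ell_i(w_i^+)\le\ell_i(w_i^-)+g_i(w_i^+-w_i^-)\le2\,\mathbb E\big[\mathbf 1\{\epsilon_i=-1\}\,\ell_i(w_\epsilon)\big]+2\,\mathbb E\big[\epsilon_ig_i(w_\epsilon)\big].$$
Sum over $i$ and use the approximate optimality of $w_\epsilon$. For every $u\in W$,
$$\frac1{n+1}\sum_i\ell_i(w_i^+)\le\frac1{n+1}\sum_i\ell_i(u)+\eta+2\mathfrak R_{n+1}.$$
Taking expectations over independent draws of the losses gives (2). ∎

*Proof of Corollary 2.* In the proof of Lemma 6, the functionals serve only to compute norms. The same is true for $\mathfrak R_n$, which equals the supremum of $\frac1n\sum_i\|\mathbb E\,\epsilon_iw(\epsilon)\|$ over maps $\epsilon\mapsto w(\epsilon)\in W$. For the supremum norm, we may therefore restrict both definitions to signed evaluation functionals.

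It follows that $\mathfrak R_n$ is the worst-case Rademacher complexity of $\mathcal H$, which is $O(\sqrt{d/n})$. Likewise, $V_n$ is the sequential Rademacher complexity of $\mathcal H$. It tends to $0$ when the Littlestone dimension is finite (Ben-David et al., 2009). Otherwise a shattered tree of depth $n$ gives $V_n=1$ for every $n$. Lemma 8, Theorem 1 and Corollary 1 now give the claims. ∎
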